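# On optimal elimination preconditioners for M-matrices: worst-case convergence factors and complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Noutsos and Tzoumas [JCAM 188 (2006) 89–106] proved that eliminating off-diagonal entries in each row of a nonsingular M-matrix never slows down the Jacobi or the Gauss–Seidel method, and asked which entries should be eliminated. We determine how much the best choice is guaranteed to gain and how hard it is to find. Let the matrix have order $n$ and Jacobi convergence factor $r\in(0,1)$, and allow $m$ eliminations per row, $1\le m\le n-2$. The optimal Jacobi factor is at most $(n-1-m)r/(n-1-mr)$. This is sharp for all $n,m,r$, and we identify the cases of equality. For Gauss–Seidel, with $r$ fixed and $m/n\to0$, the worst case of the optimal factor is $r^{1+\varepsilon}$ with $\varepsilon\sim\sqrt{2m(1-r)/(n\ln(1/r))}$. For a bounded number of nonzeros per row we give the best bound independent of $n$. For rational matrices and either method, an optimal choice is computable in polynomial time when $m$ is fixed, and the problem is NP-hard when $m$ is part of the input.

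*MSC:* Primary 65F10; Secondary 65F08, 15B48, 68Q17

*Keywords:* Jacobi and Gauss–Seidel methods; M-matrices; Elimination preconditioners; Spectral radius minimization

## 1. Introduction and preliminaries

We study the system
$$Ax=b,\qquad A=I-B,\qquad B=L+U, \tag{1.1}$$
where $A\in\mathbb R^{n,n}$ is a nonsingular M-matrix, scaled to have unit diagonal. Thus $L$ and $U$ are nonnegative and strictly lower and upper triangular, and $r:=\rho(B)<1$. The Jacobi and Gauss–Seidel iteration matrices are $B$ and $H=(I-L)^{-1}U$, and their spectral radii are the *convergence factors* of the methods. Irreducibility and diagonal dominance are not assumed.

Milaszewicz [13] and Gunawardena et al. [7] accelerated these methods by premultiplying (1.1) with a matrix $I+S$ that eliminates a column or the first upper diagonal of $A$. Variants were studied in [8,10]. Noutsos and Tzoumas [15] allowed an arbitrary set of entries to be eliminated in each row. Their main results, Theorems 2.1 and 3.1, show that the preconditioned iteration matrices satisfy
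$$\rho(\widetilde B)\le\rho(B),\qquad \rho(\widetilde H)\le\rho(H),\qquad \rho(\widetilde H)\le\rho(\widetilde B). \tag{1.2}$$
They left the optimal choice of entries as an open problem, even for one entry per row, and proposed a row-sum rule in its place.

Later work widened the scope of (1.2). Song [18, Theorem 3.2] gives the comparison for the AOR method and every $S\ge0$ with zero diagonal for which $(I+S)A$ is a Z-matrix, and [18] also contains many criteria for strict inequality. The comparison theorems known to us in this line give the sign of the improvement, but neither its size nor the best choice of entries.

Let $J_m(A)$ and $G_m(A)$ be the least Jacobi and Gauss–Seidel factors obtainable by eliminating at most $m$ entries per row. For $1\le m\le n-2$ and $0<r<1$, our main results are
$$J_m(A)\le\frac{(n-1-m)\,r}{n-1-mr}, \tag{1.3}$$
$$G_m(A)\le r^{\,1+\varepsilon_0-m/n},\qquad \varepsilon_0:=\sqrt{\frac{2m}{n}\cdot\frac{1-r}{\ln(1/r)}}. \tag{1.4}$$
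Equality holds in (1.3) exactly when $B$ is diagonally similar to a matrix whose off-diagonal entries are all equal. The exponent in (1.4) cannot be increased by more than $8m/n$ when $(m/n)(1+\ln(1/r))\le1/100$. All our bounds concern convergence per iteration, and do not account for the cost of preconditioning.

The rows of $\widetilde B$ can be chosen independently, so these matrices form a *product family*. Spectral radius optimization over such families is due to Blondel and Nesterov [3] and Nesterov and Protasov [14]; see also [6]. Lemma 2.1 and Theorem 5.1(a) apply that theory, and we claim no novelty for the underlying principle. The bounds (1.3) and (1.4) need further arguments.

In Section 2 we characterize the optimum, and show that it is also optimal among all nonnegative preconditioners with $m$ off-diagonal entries per row that preserve the Z-property. Section 3 proves a comparison theorem for averaged block splittings and derives (1.3). Section 4 proves (1.4) and treats sparse matrices. Section 5 deals with the complexity of the optimal choice. Section 6 gives an example in which the row-sum rule of [15] is not optimal.

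We write $N=\{1,\dots,n\}$, $\mathbf 1$ for a vector of ones and $e_i$ for a unit vector. We use three standard facts [2,19].

**(P1)** Let $R\ge0$. If $Rx\ge x$ for some nonzero $x\ge0$, then $\rho(R)\ge1$. If $Rx\le x$ for some $x>0$, then $\rho(R)\le1$, with strict inequality when $R$ is positive and $Rx\ne x$.

**(P2)** If $C,E\ge0$, $\rho(C)<1$ and $\lambda>0$, then
$$\rho\big((I-C)^{-1}E\big)<\lambda\iff\rho(C+\lambda^{-1}E)<1 .$$
This is the convergence theorem for regular splittings. The equivalence also holds with $\le$ on both sides: replace $\lambda$ by $\lambda'\downarrow\lambda$ for one direction, and $C,E$ by $tC,tE$ with $t\uparrow1$ for the other.

**(P3)** If $0\le C'\le C\le B$, then
$$\rho\big((I-C)^{-1}(B-C)\big)\le\rho\big((I-C')^{-1}(B-C')\big)<1 .$$

## 2. Optimal elimination preconditioners

For $K\subseteq N$, let $A_K$ be the corresponding principal submatrix and let $K^c=N\setminus K$. Then $A_K^{-1}=\sum_{j\ge0}B_K^j\ge I$. For $i\in K$, take the row of $A_K^{-1}$ indexed by $i$, divide it by its diagonal entry $g_i^K$, and pad it with zeros. The resulting row $p_i^K\ge0$ satisfies
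$$p_i^KA=\frac{e_i^T-h_i^K}{g_i^K},\qquad
h_{ik}^K=\begin{cases}(A_K^{-1}B_{K,K^c})_{ik},&k\notin K,\\0,&k\in K.\end{cases} \tag{2.1}$$
It is the only row supported on $K$, with a 1 in position $i$, that eliminates the entries in the columns $K\setminus\{i\}$.

A *selection* is a tuple $(K_1,\dots,K_n)$ with $i\in K_i$. The matrix with rows $p_i^{K_i}$ is the multiindexed preconditioner of [15]. The preconditioned Jacobi matrix $\widetilde B=\widetilde L+\widetilde U$ has rows $h_i^{K_i}$, and the Gauss–Seidel matrix is $\widetilde H=(I-\widetilde L)^{-1}\widetilde U$. Hence
$$J_m(A)=\min_{|K_i|\le m+1}\rho(\widetilde B),\qquad G_m(A)=\min_{|K_i|\le m+1}\rho(\widetilde H).$$
By (1.2), which holds for all nonsingular M-matrices by [18] and the Stein–Rosenberg theorem, $G_m(A)\le J_m(A)\le r$.

Give each walk in the graph of $B$ the product of its entries as weight. Then $h_{ik}^K$, for $k\notin K$, is the total weight of the walks from $i$ to $k$ that stay in $K$ until their last step. Similarly,
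$$W_i^K:=(A_K^{-1}\mathbf 1)_i$$
is the total weight of the walks from $i$ inside $K$, including the empty walk of weight 1. Since $B_{K,K^c}\mathbf 1=A_K\mathbf 1-(A\mathbf 1)_K$, for $s<1$ we have
$$B\mathbf 1\le s\mathbf 1\quad\Longrightarrow\quad h_i^K\mathbf 1\le1-(1-s)W_i^K\le s. \tag{2.2}$$
The first inequality on the right is an equality if $B\mathbf 1=s\mathbf 1$.

Two reductions will be useful. First, a similarity of $A$ by a positive diagonal matrix induces the same similarity of $\widetilde B$ and $\widetilde H$. Second, suppose that each $K_i$ lies in the strongly connected component of $i$. Then $\widetilde B$ is block triangular after a permutation, and its diagonal blocks come from preconditioning the components separately. Therefore
$$J_m(A)\le\max\{J_m(A_Q):Q\text{ a strongly connected component}\}. \tag{2.3}$$

To treat both methods together, define for $\lambda>0$ the row $R_i^K(\lambda)$ by
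$$R_i^K(\lambda)x=\begin{cases}\lambda^{-1}\sum_k h_{ik}^Kx_k&\text{(Jacobi)},\\[2pt] \sum_{k<i}h_{ik}^Kx_k+\lambda^{-1}\sum_{k>i}h_{ik}^Kx_k&\text{(Gauss–Seidel)}.\end{cases}$$
Let $R(\lambda)$ have the rows $R_i^{K_i}(\lambda)$. By (P2), the factor of a selection is less than, equal to or greater than $\lambda$ according as $\rho(R(\lambda))$ is less than, equal to or greater than 1.

**Lemma 2.1** (cf. [3,14]). *For each $i$, let $\mathcal F_i$ be a nonempty list of sets containing $i$, and let $\lambda>0$. For either method, every selection from these lists has factor at least $\lambda$ if and only if the following system is solvable:*
$$x\ge0,\qquad \mathbf 1^Tx=1,\qquad x_i\le R_i^K(\lambda)x\quad(i\in N,\ K\in\mathcal F_i). \tag{2.4}$$

**Proof.** Sufficiency follows from (P1). Conversely, suppose that $\rho(R(\lambda))\ge1$ for every selection, and fix $\delta>0$. Among the positive matrices $R(\lambda)+\delta\mathbf 1\mathbf 1^T$, take one of least spectral radius $\rho_\delta\ge1$. Let $x>0$ be its Perron vector, with $\mathbf 1^Tx=1$.

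If $R_i^K(\lambda)x+\delta<\rho_\delta x_i$ for some $K\in\mathcal F_i$, then exchanging row $i$ would lower the spectral radius, by (P1). Hence $x_i\le R_i^K(\lambda)x+\delta$ for all $i$ and $K$. A limit point of these vectors as $\delta\downarrow0$ solves (2.4). □

The next theorem shows that partial elimination, with any weights that preserve the Z-property, cannot beat the best selection. In particular, all the lower bounds below hold for this larger class. The vertex argument in its proof is familiar from Leontief substitution systems [20].

**Theorem 2.2.** *Let $P\ge0$ have unit diagonal and at most $m$ nonzero off-diagonal entries per row, and let $PA$ be a Z-matrix. Then $PA$ has a positive diagonal, and its Jacobi and Gauss–Seidel factors are at least $J_m(A)$ and $G_m(A)$, respectively.*

**Proof.** Let $F$ be the off-diagonal support of row $i$ of $P$. The entries of this row on $F$ form a point of
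$$\Pi=\{q:\ q\ge0,\ qA_F\le B_{i,F}\}.$$
This polyhedron is bounded, because $A_F^{-1}\ge0$.

Let $q$ be a vertex of $\Pi$, with support $F'$. The constraints in the columns $F\setminus F'$ hold for every nonnegative vector supported on $F'$. If the constraint in a column $k\in F'$ were slack, we could add to $q_{F'}$ a small multiple, of either sign, of $e_k^TA_{F'}^{-1}$ and remain in $\Pi$. This is impossible at a vertex. So $q_{F'}A_{F'}=B_{i,F'}$, and $q$ corresponds to the row $p_i^{F'\cup\{i\}}$.

Row $i$ of $P$ is therefore a convex combination of rows $p_i^K$ with $|K|\le m+1$. By (2.1), the $i$th diagonal entry of $PA$ is positive, and row $i$ of its Jacobi matrix is a convex combination of the corresponding $h_i^K$.

Take $\lambda=J_m(A)$ or $G_m(A)$, which we may assume positive. The solution of (2.4) given by Lemma 2.1 also satisfies all convex combinations of its inequalities. Now apply (P1) and (P2). □

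## 3. The sharp bound for the Jacobi method

A *fractional partition* is a family $\mathcal F$ of nonempty subsets of $N$ with weights $c_K>0$ such that $\sum_{K\ni i}c_K=1$ for every $i$. Put
$$E(K)=\begin{cases}K&\text{(Jacobi)},\\ K\cup\{k:k<\min K\}&\text{(Gauss–Seidel)},\end{cases}$$
and
$$\theta_{ij}=\sum_{K\in\mathcal F:\ i\in K,\ j\in E(K)}c_K,\qquad C=(\theta_{ij}b_{ij}). \tag{3.1}$$
Then $0\le C\le B$. In the Jacobi case, $I-C$ is a weighted average of blocks of $A$, and for an ordinary partition it is the block diagonal part of $A$.

Overlapping blocks are classical in multisplitting methods [16], and random repartitioning is analyzed for positive definite matrices in [12]. Those methods combine the solutions of the block problems. Here we average the blocks themselves, and show that one fixed selection is at least as good as the resulting splitting.

**Theorem 3.1.** *For either method and every fractional partition $\mathcal F$, some selection with all $K_i\in\mathcal F$ has convergence factor at most*
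$$\kappa:=\rho\big((I-C)^{-1}(B-C)\big).$$

**Proof.** By (P3), $\kappa<1$. Fix $\lambda\in(\kappa,1)$. By (P2),
$$Z:=I-C-\lambda^{-1}(B-C)$$
is a nonsingular M-matrix, so $u^T:=\mathbf 1^TZ^{-1}$ is positive. Since $A\ge Z$, we have $u^TA>0$. The off-diagonal entries of $A$ are nonpositive, and hence
$$u_K^TA_K\ge(u^TA)_K>0\qquad\text{for every }K. \tag{3.2}$$

Suppose that every selection from $\mathcal F$ has factor at least $\lambda$, and let $x$ solve (2.4). Fix $K\in\mathcal F$ and define $y$ on $K^c$ by
$$y_k=x_k\quad(k\in E(K)),\qquad y_k=\lambda^{-1}x_k\quad(k\notin E(K)).$$
For every $i\in K$ we have $x_i\le R_i^K(\lambda)x\le\sum_{k\notin K}h_{ik}^Ky_k$. Taken together, these inequalities read
$$x_K\le A_K^{-1}B_{K,K^c}\,y .$$
Multiply by the positive row $u_K^TA_K$. The inverse cancels, and we obtain
$$\sum_{i\in K}u_i\Big(x_i-\sum_{k\in E(K)}b_{ik}x_k-\lambda^{-1}\sum_{k\notin E(K)}b_{ik}x_k\Big)\le0 .$$
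Summing over $K$ with the weights $c_K$ gives $u^TZx\le0$. This contradicts $u^TZx=\mathbf 1^Tx=1$.

So some selection has factor below $\lambda$. There are finitely many selections, and we let $\lambda\downarrow\kappa$. □

In the Jacobi case, suppose that $\theta_{ij}\ge\theta$ whenever $b_{ij}>0$, where $0\le\theta\le1$. Then (P3) with $C'=\theta B$ gives
$$\kappa\le\frac{(1-\theta)r}{1-\theta r}. \tag{3.3}$$
This leads to our main result.

**Theorem 3.2.** *Let $1\le m\le n-2$ and $0<r<1$.*

(a) *Some selection eliminating exactly $m$ positions per row satisfies*
$$\rho(\widetilde H)\le\rho(\widetilde B)\le\Phi:=\frac{(n-1-m)\,r}{n-1-mr}.$$

(b) *$J_m(A)=\Phi$ if and only if*
$$B=\frac r{n-1}\,X(\mathbf 1\mathbf 1^T-I)X^{-1}$$
*for a positive diagonal matrix $X$.*

**Proof.** (a) Give all sets of size $m+1$ the weight $\binom{n-1}{m}^{-1}$. In the Jacobi case $\theta_{ij}=\theta:=m/(n-1)$ for all $i\ne j$, and the right side of (3.3) equals $\Phi$.

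(b) Suppose first that $B$ has the stated form. We may take $X=I$. Put $\beta=r/(n-1)$. If $|K|=j+1\le m+1$, then $W_i^K=1/(1-j\beta)$. By (2.2), every row sum of every $\widetilde B$ is at least
$$1-\frac{1-r}{1-m\beta}=\Phi .$$
Hence $J_m(A)=\Phi$.

Conversely, let $J_m(A)=\Phi$. The number $\Phi$ increases strictly with $n$ and with $r$, and a component $Q$ with at most $m+1$ elements has $J_m(A_Q)=0$. So (2.3) and part (a) force $B$ to be irreducible.

Let $u>0$ be its left Perron vector. Then $u^TA=(1-r)u^T>0$, so (3.2) holds. Let $x$ solve (2.4) for $\lambda=\Phi$ and all sets of size $m+1$. For each such set,
$$z^K:=A_K^{-1}B_{K,K^c}x_{K^c}-\Phi x_K\ge0 .$$
With the weights of part (a),
$$\sum_Kc_K\,u_K^TA_Kz^K=u^T\big[(1-\theta)B-\Phi(I-\theta B)\big]x=\big[(1-\theta)r-\Phi(1-\theta r)\big]u^Tx=0 .$$
By (3.2), every $z^K$ vanishes. Row $i$ of $A_Kz^K=0$ says that
$$(Bx)_i-\Phi x_i=(1-\Phi)\sum_{k\in K}b_{ik}x_k\qquad(i\in K,\ |K|=m+1). \tag{3.4}$$

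Since $1\le m\le n-2$, for any two indices $k,k'\ne i$ there are two such sets containing $i$ that differ only by exchanging $k$ and $k'$. Thus $b_{ik}x_k$ does not depend on $k\ne i$. Substitution in (3.4) gives
$$b_{ik}x_k=\beta'x_i\quad(k\ne i),\qquad \beta'=\frac{\Phi}{n-1-m+m\Phi}=\frac r{n-1}.$$
Some $x_i$ is positive, so all of them are. Take $X=\operatorname{diag}(x)$. □

Equivalently, the best selection multiplies $1/\rho(B)-1$ by at least $(n-1)/(n-1-m)$. The extremal matrix with $X=I$ is irreducible and strictly diagonally dominant, so the bound is also sharp in the class considered in [15].

For structured matrices, other fractional partitions give gains that do not depend on $n$.

**Corollary 3.3.** (a) *Let the unknowns be indexed by a subset of $\mathbb Z^\nu$, with $b_{ij}>0$ only for nearest neighbours. If $s\ge1$ is an integer and $m\ge s^\nu-1$, then*
$$J_m(A)\le\frac r{s-(s-1)r}.$$

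(b) *Let $b_{ij}=0$ for $j>i+w$, where $1\le w\le m$. Then*
$$G_m(A)\le\frac{w\,\rho(H)}{m+1-(m+1-w)\rho(H)}.$$

**Proof.** (a) Intersect all translates of $\{1,\dots,s\}^\nu$ with the index set. Give each the weight $s^{-\nu}$, adding the weights of equal sets. Then (3.3) applies with $\theta=1-1/s$.

(b) Do the same with the integer intervals of $m+1$ elements. In the Gauss–Seidel case, $C\ge L+\theta U$ with $\theta=1-w/(m+1)$. By (P3),
$$\kappa\le\rho\big((1-\theta)(I-\theta H)^{-1}H\big)=\frac{(1-\theta)\rho(H)}{1-\theta\rho(H)}.\qquad\square$$

## 4. Bounds for the Gauss–Seidel method

Lower bounds for $G_m$ will come from a reduction to the Jacobi method. A step $j\to k$ of a walk is a *descent* if $k<j$.

**Lemma 4.1.** *Let $0<\lambda\le1$ and $A^\lambda=I-\lambda L-U$. Fix a selection, and let $\widetilde B^\lambda$ be its Jacobi matrix for $A^\lambda$. Then*
$$\lambda^{-1}\widetilde B^\lambda\le\widetilde L+\lambda^{-1}\widetilde U. \tag{4.1}$$
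*Equality holds if every walk contributing to $h_{ik}^{K_i}$ has exactly one descent when $k<i$ and none when $k>i$. In particular, $J_m(A^\lambda)\ge\lambda$ implies $G_m(A)\ge\lambda$.*

**Proof.** Passing from $A$ to $A^\lambda$ multiplies the weight of a walk by $\lambda$ for each descent. A walk from $i$ to $k<i$ has at least one descent. This proves (4.1) and the case of equality. The last assertion follows from (P2). □

**Theorem 4.2.** *Let $1\le m\le n-2$ and $0<r<1$. Put*
$$\mu=\frac mn,\qquad \ell=\ln\frac1r,\qquad \varepsilon_0=\sqrt{\frac{2\mu(1-r)}{\ell}},\qquad \varepsilon=\sqrt{\varepsilon_0^2+\mu^2}-\mu .$$

(a) *If $B\mathbf 1\le r\mathbf 1$, then eliminating in each row the $m$ off-diagonal entries of largest modulus gives $\rho(\widetilde H)\le r^{1+\varepsilon}$. Every $A$ with $\rho(B)=r$ satisfies*
$$G_m(A)\le r^{1+\varepsilon}\le r^{1+\varepsilon_0-\mu}.$$

(b) *If $\mu(1+\ell)\le1/100$, there is an irreducible, strictly diagonally dominant $A$ of order $n$ with $\rho(B)=r$ and*
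$$G_m(A)\ge r^{1+\varepsilon_0+7\mu}.$$

(c) *There is an irreducible, strictly diagonally dominant $A$ of order $n$ with $\rho(B)=r$ and $G_m(A)=\rho(H)=r^n$.*

**Proof.** (a) Put $\sigma=r^\varepsilon$. We have $\varepsilon^2+2\mu\varepsilon=\varepsilon_0^2$ and $\sigma\ge1-\ell\varepsilon$. Hence
$$0<\tfrac12n\ell\varepsilon^2=m(1-r-\ell\varepsilon)\le m(\sigma-r).$$
In particular $r<\sigma<1$. Writing $t_+=\max(t,0)$, we get
$$\sum_{j\ge1}(r^{j/n}-\sigma)_+\le\ell\sum_{j\ge1}(\varepsilon-j/n)_+\le\tfrac12n\ell\varepsilon^2\le m(\sigma-r). \tag{4.2}$$

Fix a row $i$. Let $K$ consist of $i$ and the $m$ chosen columns, and let $\beta$ be the smallest chosen $b_{ik}$. For $k\notin K$ set
$$y_k=1\quad(k<i),\qquad y_k=r^{(k-i)/n}/\sigma\quad(k>i),$$
and let $z=A_K^{-1}B_{K,K^c}y$. Since $y\le\sigma^{-1}\mathbf 1$, (2.2) gives $z\le(r/\sigma)\mathbf 1$. Also $b_{ik}\le\beta$ for $k\notin K$. Therefore
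$$\begin{aligned}
z_i&=\sum_{k\in K}b_{ik}z_k+\sum_{k\notin K}b_{ik}y_k\\
&\le r-\Big(1-\frac r\sigma\Big)\sum_{k\in K}b_{ik}+\sum_{k\notin K}b_{ik}(y_k-1)\\
&\le r-\frac\beta\sigma\,m(\sigma-r)+\frac\beta\sigma\sum_{j\ge1}(r^{j/n}-\sigma)_+\ \le\ r,
\end{aligned}$$
where the last step is (4.2).

Now take $\lambda=r\sigma$ and $x_k=r^{k/n}$. For $k<i$ we have $x_k/x_i\le1/r=y_k/r$. For $k>i$ we have $x_k/(\lambda x_i)=y_k/r$. Thus
$$R_i^K(\lambda)x\le\frac{z_i}{r}\,x_i\le x_i .$$
This holds for every row, so $\rho(\widetilde H)\le\lambda$ by (P1) and (P2).

If only $\rho(B)=r$ is known, take $r'\in(r,1)$. The diagonal similarity defined by the vector $(r'I-B)^{-1}\mathbf 1>0$ makes all row sums of $B$ at most $r'$. Apply the first assertion with $r'$, and let $r'\downarrow r$.

(b) Put $w=\lceil n\varepsilon_0\rceil$ and define
$$b_{i,i+j}=r/w\qquad(j=1,\dots,w),$$
with indices modulo $n$ and all other entries zero. Let
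$$\varepsilon_1=\varepsilon_0+7\mu,\qquad \lambda=r^{1+\varepsilon_1},\qquad t=(1+\varepsilon_1)\frac{w+1}{2n}.$$

We first collect some estimates. We have $\varepsilon_0^2\le2\mu$ and $\ell\varepsilon_0^2\le2\mu$. The hypothesis therefore implies that $\varepsilon_0$ and $\ell\varepsilon_0$ are below $1/7$. Since $n\ge100$, it follows that $w<n$. Moreover,
$$\varepsilon_1\le0.22,\qquad \ell\varepsilon_1\le0.22,\qquad \varepsilon_1\varepsilon_0\le3\mu,\qquad \ell\varepsilon_1\varepsilon_0\le3\mu .$$
Using $(w+1)/(2n)\le\varepsilon_0/2+\mu$ and $\exp(s)\le1+1.2s$ on $[0,0.22]$, we obtain
$$t+\tfrac12(1+\varepsilon_1)r^{-\varepsilon_1}\varepsilon_0\le(1+\varepsilon_1)(\varepsilon_0+2.8\mu)\le\varepsilon_0+6.5\mu\le\varepsilon_1 .$$
Consequently
$$r^{1+t}-\lambda\ \ge\ \lambda\ell(\varepsilon_1-t)\ \ge\ \tfrac12r\ell(1+\varepsilon_1)\varepsilon_0
=r(1+\varepsilon_1)(1-r)\frac\mu{\varepsilon_0}\ \ge\ (1-\lambda)\frac{mr}w. \tag{4.3}$$
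The last step uses $1-\lambda\le(1+\varepsilon_1)(1-r)$ and $m/w\le\mu/\varepsilon_0$.

The similarity defined by $\operatorname{diag}(\lambda^{i/n})$ turns $\lambda L+U$ into the circulant with entries $(r/w)\lambda^{j/n}$, $j=1,\dots,w$. These entries are at most $r/w$. By the arithmetic–geometric mean inequality, their sum $s$ satisfies $r^{1+t}\le s\le r$. So (4.3) gives
$$0<1-s\le(1-\lambda)(1-mr/w).$$
In particular $mr/w<1$. For this circulant, $W_i^K\le(1-mr/w)^{-1}$ whenever $|K|\le m+1$. By (2.2), all preconditioned row sums are at least $\lambda$. Hence $J_m(A^\lambda)\ge\lambda$, and Lemma 4.1 applies.

(c) Let $b_{i,i-1}=r$, with indices modulo $n$ and all other entries zero. If $K\ne N$, the row $h_i^K$ has a single nonzero entry. It equals $r^j$ and lies in the column $k\equiv i-j$, for some $1\le j\le n-1$. With $x_k=r^k$, we get $R_i^K(r^n)x=x_i$ both when $k=i-j$ and when $k=i-j+n$. Thus every selection with $|K_i|\le n-1$, including the trivial one, has factor $r^n$. □

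For fixed $r$ and $m/n\to0$, parts (a) and (b) give
$$\sup_{\rho(B)=r}G_m(A)=r^{\,1+\varepsilon_0+O(m/n)} .$$
The exponent exceeds 1 by order $\sqrt{m/n}$, whereas for the Jacobi method the excess is of order $m/n$. Without preconditioning, the cycle $b_{i,i+1}=r$ has $\rho(H)=r^{1+1/(n-1)}$. So a single elimination per row already raises the guaranteed excess from at most $1/(n-1)$ to order $n^{-1/2}$.

Part (c) explains why the bound is expressed through $r$: no general strict improvement in terms of $\rho(H)$ alone is possible. We have not determined the exact Gauss–Seidel worst case when $m$ is comparable with $n$.

### 4.1. Sparse matrices

For integers $d,m\ge1$, write
$$m+1=1+d+\dots+d^{s-1}+t,\qquad s\ge1,\quad 0\le t<d^s,$$
and put
$$\varphi(r)=\Big(1-\frac t{d^s}\Big)r^s+\frac t{d^s}\,r^{s+1}.$$
For $m\le d$, this is $\varphi(r)=r\big(1-(1-r)m/d\big)$.

**Theorem 4.3.** *If $B$ has at most $d$ nonzeros per row and $0<r<1$, then*
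$$G_m(A)\le J_m(A)\le\varphi(r).$$
*Over all such matrices of all orders with $\rho(B)=r$, the number $\varphi(r)$ is the maximum of $J_m$ and the supremum of $G_m$.*

**Proof.** The function $\varphi$ is increasing. By (2.3) and a diagonal similarity, we may therefore assume that $B\mathbf 1=r\mathbf 1$. From a vertex $i$ there are at most $d^j$ walks of length $j$, and their total weight is $r^j$.

Take all walks of length less than $s$ and the $t$ heaviest of length $s$, or all of the latter if there are fewer than $t$. Let $K_i$ be the set of their endpoints. Then $|K_i|\le m+1$, and all these walks stay in $K_i$. Hence
$$W_i^{K_i}\ge W_0:=1+r+\dots+r^{s-1}+t(r/d)^s .$$
By (2.2), all row sums of $\widetilde B$ are at most $1-(1-r)W_0=\varphi(r)$.

For sharpness, fix $q\ge m+2$. Use the vertices $(a,\omega)$, where $a\in\{0,\dots,q-1\}$ and $\omega$ is a word of length $m$ over $d$ letters. For each letter $z$, give the weight $r/d$ to the arc
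$$(a,\omega_1\dots\omega_m)\to(a+1\bmod q,\ \omega_2\dots\omega_mz).$$
Any $m+2$ consecutive vertices of a walk are distinct. Also, different walks of length at most $m$ from one vertex have different endpoints. So a set with $|K|\le m+1$ contains at most $m+1$ walks from $i$. At most $d^j$ of them have length $j$, and each of these has weight $(r/d)^j$. It follows that $W_i^K\le W_0$, and so $J_m(A)=\varphi(r)$.

Now number the vertices by increasing $a$, and let $0<\lambda<\varphi(r)$. The similarity defined by $\operatorname{diag}(\lambda^{a/q})$ turns $A^\lambda$ into the same example with $r\lambda^{1/q}$ in place of $r$. For large $q$ we have $\varphi(r\lambda^{1/q})\ge\lambda$, and Lemma 4.1 gives $G_m(A)\ge\lambda$. □

We remark that the upper bounds of Sections 3 and 4 extend to complex H-matrices with unit diagonal, with the right sides computed from $I-|B|$. Indeed, the walk expansion bounds $|\widetilde B|$ and $|\widetilde H|$ entrywise by the corresponding matrices for $I-|B|$.

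## 5. Finding an optimal preconditioner

In this section $A$ is rational, and time is measured in bit operations. The following procedure applies to either method and to any lists $\mathcal F_i$. The tolerance $\Delta$ is specified in the proof of Theorem 5.1.

**Algorithm of the optimal preconditioner**

```
lo = 0, hi = 1
while hi − lo > Δ
    λ = (lo + hi)/2
    if (2.4) is solvable then lo = λ else hi = λ
endwhile
for i = 1(1)n
    find K in F_i such that (2.4), with λ = hi
        and F_i replaced by {K}, is unsolvable
    F_i = {K}
endfor
```

**Theorem 5.1.** (a) *For either method, an optimal selection from explicitly given lists can be found in time polynomial in the size of $A$ and of the lists. In particular, selections attaining $J_m(A)$ and $G_m(A)$ can be found in time $n^{O(m)}$ times a polynomial in the size of $A$.*

(b) *A selection satisfying Theorem 3.2(a) can be found in polynomial time, even when $m$ is part of the input.*

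(c) *Given $A$, $m$ and a rational $\lambda$, it is NP-hard to decide whether $J_m(A)\le\lambda$, and NP-hard to decide whether $G_m(A)\le\lambda$. Unless the exponential time hypothesis fails, neither problem can be solved in time $f(m)\,(\text{input size})^{o(m)}$ for a computable function $f$.*

**Proof.** (a) The factor of each selection is an eigenvalue of a rational matrix of polynomial size. It is therefore a root of an integer polynomial of degree $n$ whose coefficients have polynomial length.

Distinct roots of a nonzero integer polynomial of degree $D$ with $\tau$-bit coefficients are at distance at least $2^{-\operatorname{poly}(D,\tau)}$ [1, Chapter 10]. Apply this to the product of the polynomials of two selections. We obtain a computable $\Delta$ of polynomial length such that distinct factors differ by more than $\Delta$.

Let $\rho^*$ be the optimal factor. By Lemma 2.1, the first loop maintains $\mathrm{lo}\le\rho^*<\mathrm{hi}$. The second loop preserves the existence of a selection with factor below $\mathrm{hi}$. The final selection has its factor in $[\rho^*,\rho^*+\Delta)$, so it is optimal. The algorithm solves polynomially many linear programs of polynomial size, which takes polynomial time [17]. Finally, each row has at most $n^m$ candidate sets of size at most $m+1$.

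(b) We build a small fractional partition by repeatedly extending and pruning, as in the construction of small sample spaces by Koller and Megiddo [9]. For $j=1,\dots,m$ we find at most $\binom n2$ sets of size $j+1$, with positive weights satisfying
$$\sum_{K\ni i,k}c_K=\frac j{n-1}\qquad(i\ne k). \tag{5.1}$$
Summing over $k\ne i$ shows that such weights form a fractional partition.

For $j=1$, take all pairs. Given a solution for $j$, assign the weight $c_K$ to each extension of $K$ by one new element, adding the weights of equal sets. With $\theta=j/(n-1)$, every pair now has the same positive total weight
$$(n-j-1)\theta+2(1-\theta).$$
After rescaling, (5.1) holds for $j+1$ on a family of at most $n^3$ sets. A basic nonnegative solution of these equations uses at most $\binom n2$ sets, and can be computed in polynomial time.

For $j=m$, Theorem 3.1 and (3.3) show that this family contains a selection with $\rho(\widetilde B)\le\Phi$. Part (a) finds one.

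(c) We adapt the embedding of graphs into circulant graphs used by Codenotti, Gerace and Vigna [5] for the clique problem. Let $\Gamma$ be a graph on $\{1,\dots,v\}$, and ask whether it has a clique of size $m+1$, where $1\le m<v$. Put
$$M=3v^3+1,\qquad a_j=j+Mj^2+M^2j^3 .$$
A sum of three numbers $a_j$ determines the first three power sums of their indices, and hence the multiset of indices. Define
$$D=\{a_k-a_j:\ j<k,\ jk\text{ an edge of }\Gamma\}.$$
Different edges give different elements of $D$. We may assume that $|D|\ge m$, since otherwise there is no such clique.

*Step 1: $\Gamma$ has an $(m+1)$-clique if and only if there are integers $0=t_0<t_1<\dots<t_m$ whose positive differences all lie in $D$.*

A clique $j_0<\dots<j_m$ gives $t_s=a_{j_s}-a_{j_0}$. Conversely, write $t_s=a_{k_s}-a_{j_s}$ for $1\le s\le m$, where $j_sk_s$ is an edge. If $s>s'$, then $t_s-t_{s'}=a_k-a_j$ for an edge $jk$. Hence
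$$\{k_s,j_{s'},j\}=\{j_s,k_{s'},k\}$$
as multisets. If both $k_s\ne k_{s'}$ and $j_s\ne j_{s'}$, then $k_s=j_{s'}=k$. In that case $k$ occurs twice on the left and only once on the right, which is impossible.

So the pairs $(j_s,k_s)$ and $(j_{s'},k_{s'})$ agree in exactly one coordinate, and their other coordinates are the ends of the edge $jk$. Distinct ordered pairs, any two of which agree in a coordinate, all agree in the same coordinate. The common vertex and the $m$ other vertices form a clique.

*Step 2: the Jacobi method.* Let $n=(m+2)a_v$ and $\beta=1/(2|D|)$. Put $b_{i,i+\delta}=\beta$ for $\delta\in D$, with indices modulo $n$ and all other entries zero. Then $B\mathbf 1=\frac12\mathbf 1$.

A walk of at most $m+1$ steps has total displacement below $n$, so its vertices are distinct. If $|K|\le m+1$, a walk from $i$ inside $K$ therefore has at most $m$ steps, and is determined by its set of vertices. Thus
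$$W_i^K\le\sum_{j=0}^m\binom mj\beta^j=(1+\beta)^m .$$
Equality holds exactly when $K=\{i+t_0,\dots,i+t_m\}$ with $t_0,\dots,t_m$ as in Step 1.

By translation invariance, the maximum $W^*$ of $W_i^K$ over $K$ is the same for all rows. By (2.2), $J_m(A)=1-W^*/2$. Hence, for
$$\lambda=1-\tfrac12(1+\beta)^m,$$
we have $J_m(A)\le\lambda$ if and only if $\Gamma$ has an $(m+1)$-clique. Since $m\beta\le\frac12$, we also have $1/8<\lambda<1$.

*Step 3: the Gauss–Seidel method.* Let $A'=I-\lambda^{-1}L-U$. The matrix $\lambda^{-1}L+U$ is diagonally similar to the circulant with entries $\beta\lambda^{-\delta/n}$, $\delta\in D$. Its row sums are at most $\frac12\lambda^{-1/3}<1$, so $A'$ is a nonsingular M-matrix.

We have $(A')^\lambda=A$. Every walk contributing to a preconditioned row has displacement below $n$, so the case of equality in Lemma 4.1 applies. By (P2), $G_m(A')\le\lambda$ if and only if $J_m(A)\le\lambda$.

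Both reductions take polynomial time and keep the parameter $m$. The clique problem is NP-hard, and under the exponential time hypothesis it cannot be solved in time $f(m)v^{o(m)}$ [4]. This proves (c). □

For $m=1$, apply part (a) to the lists $\mathcal F_i=\{\{i,k\}:k\ne i\}$. It finds the best of the $(n-1)^n$ preconditioners in polynomial time for either method, which answers the question of [15, Section 2.1]. The algorithm above serves to establish this complexity bound. For computations with the Jacobi method, the eigenvector iterations of [6,14] apply to the same lists.

## 6. A numerical example

The "Good" Jacobi preconditioner of [15] minimizes every row sum of $\widetilde B$, and the resulting spectral radius was conjectured there to be as small as possible. Consider $m=1$ and
$$A=\begin{pmatrix}1&-\frac14&-\frac12\\[2pt]-\frac14&1&-\frac12\\[2pt]-\delta&-\delta&1\end{pmatrix},\qquad \delta=\frac1{36}.$$
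This matrix is irreducible and strictly diagonally dominant. The Perron vector of $B$ is $(1,1,\frac16)^T$, and $r=\frac13$.

After one elimination, each row of $\widetilde B$ has a single nonzero entry. In rows 1 and 2, eliminating column 3 leaves $19/71$, and eliminating the other column leaves $2/3$. In row 3, either elimination leaves $5/142$.

The row-sum rule therefore eliminates column 3 in rows 1 and 2, which gives $\rho(\widetilde B)=19/71$. The selection $K_1=K_2=\{1,2\}$, $K_3=\{2,3\}$ gives instead
$$\rho(\widetilde B)=\lambda:=\sqrt{\tfrac23\cdot\tfrac5{142}}=\sqrt{\tfrac5{213}}.$$
After normalization, the vector $(1,1,\frac32\lambda)^T$ solves (2.4) for all sets of size at most 2. So this selection is optimal.

**Table 1.** Jacobi convergence factors for the example.

| | Exact value | Decimal value |
|---|---|---|
| No preconditioner | $1/3$ | 0.333 |
| Row-sum rule of [15] | $19/71$ | 0.268 |
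| Bound of Theorem 3.2 | $1/5$ | 0.200 |
| Optimal selection | $\sqrt{5/213}$ | 0.153 |

The row-sum rule misses both the optimum and the general guarantee of Theorem 3.2. As $\delta\downarrow0$, its factor $(1+2\delta)/(4-2\delta)$ tends to $1/4$, while the second selection has the factor $\sqrt{5\delta/(6-3\delta)}$, which tends to 0. Thus the ratio between the factor of the row-sum rule and the optimal one is unbounded, already for $n=3$.
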